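# A Short Proof of the Zooming Bound for BMO Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Rudin (2020) bound the $\delta$-regret of their algorithm Bandit-BMO-Z by a zooming number times a poly-log factor. We give a short, self-contained proof. Each cube built by the algorithm contributes a limited amount of regret, and the hypothesis of the theorem forces the number of cubes to be smaller than the zooming number. The regret need not be decomposed by scale, and a factor $\log\log(1/\eta)$ disappears from the bound.

## 1. Introduction

In a continuum-armed bandit problem, a learner repeatedly picks a point and observes a noisy value of an unknown reward function there. If this function has Bounded Mean Oscillation (BMO), its supremum may be infinite. Wang and Rudin (2020) therefore use the $\delta$-regret, whose benchmark is the reward level exceeded on a set of measure $\delta$.

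Their algorithm Bandit-BMO-Z grows a tree $\mathcal Q_t$ of dyadic cubes, down to a resolution set by a parameter $\eta$. Their main result (their Theorem 4) says that, when $\delta>|\mathcal Q_t|\eta$, the $\delta$-regret is at most a poly-log multiple of a zooming number $\widetilde N_{\delta,\eta,\alpha}$. The original proof sorts the selected cubes by size, places each class in a near-optimal set, covers that set, and sums over the sizes.

Our observation is that these steps can be skipped. A comparison of volumes gives
$$|\mathcal Q_t|<\delta/\eta\le \widetilde N_{\delta,\eta,\alpha},$$
so the zooming number already exceeds the size of the *whole tree*. It is then enough to bound the regret caused by one cube.

The probabilistic part also becomes shorter. One Chernoff bound replaces both an Azuma inequality with exceptional events and a chaining argument for unvisited cubes. The algorithm, the range of its parameters and the confidence level are unchanged. The result is Theorem 3.

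## 2. Related Works

Adaptive discretization for bandits was developed by Kleinberg et al. (2008) and Bubeck et al. (2011). Regret against a top quantile of the arms appears in Kleinberg (2006) and Roy Chaudhuri and Kalyanakrishnan (2018).

The closest work is Wang and Rudin (2020), and we know of no other proof of their theorem. Besides the problem and the algorithm, we keep three of their ideas and prove them again: the John–Nirenberg inequality supplies an optimistic cube, the splitting rule limits the gap of a selected cube, and a terminal child limits how often a cube is selected.

Two other devices are borrowed. The exponential supermartingale is classical (Freedman, 1975; see Howard et al., 2020). Spending only a fraction of the exploration bonus on estimation error, and using the rest to compare the counts of two arms, comes from the analysis of UCB-E by Audibert et al. (2010).

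## 3. Preliminaries

Let $\Omega=[0,1)^d$ carry Lebesgue measure $\mu$, and write $\langle f\rangle_E=\mu(E)^{-1}\int_E f\,d\mu$. An integrable $f$ is a BMO function if $\|f\|:=\sup_R\langle|f-\langle f\rangle_R|\rangle_R$ is finite, where $R$ ranges over rectangles.

**Theorem 1** (John and Nirenberg, 1961; constants as in Grafakos, 2014, Theorem 3.1.6). *For a BMO function $f$, a cube $q$ and $\lambda>0$,*
$$\mu\{x\in q:|f(x)-\langle f\rangle_q|>\lambda\}\le e\,\mu(q)\exp\left(-\frac{\lambda}{2^de\|f\|}\right).$$

The index of the algorithm presupposes a unit of reward, which we fix as follows.

**Assumption 1.** For every dyadic cube $q\subseteq\Omega$ and every $\lambda>0$,
$$\mu\{x\in q:|f(x)-\langle f\rangle_q|>\lambda\}\le e^{1-\lambda}\mu(q).\tag{1}$$

The standing normalization of Wang and Rudin is the stronger bound $e^{-\lambda}\mu(q)$, so it is covered. By Theorem 1, every BMO function satisfies (1) after rescaling.

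We also use three textbook facts.

- *Hoeffding's lemma.* If $\mathbb E\xi=0$ and $|\xi|\le D$, then $\mathbb Ee^{\theta\xi}\le e^{\theta^2D^2/2}$ for all real $\theta$.
- *Ville's inequality.* A nonnegative supermartingale with $W_0=1$ satisfies $\mathbb P(\exists j:W_j\ge x)\le1/x$ for $x>0$.
- *Lebesgue's differentiation theorem.* For integrable $f$ and almost every $x$, the averages of $f$ over the dyadic cubes shrinking to $x$ converge to $f(x)$.

## 4. Problem Setting

Playing an arm $a\in\Omega$ returns $f(a)$ plus noise. Given the past and the arm, the noise has mean zero and absolute value at most a constant $D$.

**Definition 1.** A number $\delta$ is *admissible* if $\mu\{f>z\}=\delta$ for some real $z$. The infimum of these $z$ is denoted $f^\delta$.

Regret is measured against $f^\delta$. There is nothing to prove if $f^\delta=-\infty$, so we take it to be finite. Since $f^\delta\le z$ for each such $z$, the set $S:=\{f>f^\delta\}$ satisfies
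$$\mu(S)\ge\delta.\tag{2}$$

## 5. Bound the Regret via Counting Cubes

We first recall the algorithm. Fix a horizon $T$, an integer $I\ge1$ and $\epsilon\in(0,1/2)$. (For larger $\epsilon$ the theorem is empty.) Put $M=2^d$, $\eta=M^{-I}$, and
$$\Psi=\max\{\log(T^2/\epsilon),\,2\log_2(1/\eta)\},\qquad L=\log(2T^2/\epsilon),\qquad B=(\Psi+D)\sqrt{2L}.$$
The zooming rate is any $\alpha\in(0,B/\log(M/\eta)]$.

Let $n_t(q)$ be the number of arms played in $q$ before episode $t$, including the warm-up. Let $m_t(q)$ be their average reward, or $0$ if there are none. The index of $q$ is
$$U_t(q)=m_t(q)+H_t(q)+J(q),\tag{3}$$
where $H_t(q)=B/\sqrt{\max\{1,n_t(q)\}}$ and $J(q)=\max\{0,\log(\mu(q)/\eta)\}$.

The *children* of a dyadic cube are its $M$ dyadic sub-cubes of half the edge length. A cube of the tree is *terminal* if its children are not in the tree. The *parent cubes* are the maximal ones among the cubes that have a terminal child. While $\Omega$ is terminal, it counts as the only parent cube.

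**Algorithm (Bandit-BMO-Z).** Start from $\mathcal Q_1=\{\Omega\}$. As a warm-up, play $n_0=\lfloor (B/(\alpha\log(M/\eta)))^2\rfloor$ uniform arms in $\Omega$. In episode $t=1,\dots,T$:

1. Select a parent cube $Q_t$ of $\mathcal Q_t$ with the largest index $U_t$.
2. Play one uniform arm in each child of $Q_t$.
3. While some terminal cube $q$ has $H_{t+1}(q)<\alpha\log(M\mu(q)/\eta)$, split it by adding its children. Call the resulting tree $\mathcal Q_{t+1}$.

**Heights.** Define the *height* $k(q)$ by $\mu(q)=M^{k(q)}\eta$, and put
$$\ell=\log M,\qquad K=\left(\frac{B}{\alpha\ell}\right)^2.$$
The restriction on $\alpha$ says that $K\ge(I+1)^2$. The warm-up has length $n_0=\lfloor K/(I+1)^2\rfloor$, and step 3 splits a terminal cube exactly when
$$(k(q)+1)^2\,n_{t+1}(q)>K.\tag{4}$$
Thus $\Omega$ is split in episode 1, and cubes of height $-1$ are never split. Every non-terminal $q\in\mathcal Q_t$ has $0\le k(q)\le I$ and satisfies
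$$J(q)=k(q)\ell,\qquad H_t(q)<\alpha(k(q)+1)\ell,\qquad n_0<n_t(q)\le n_0+MT.\tag{5}$$

**Regret.** Wang and Rudin take the $\delta$-regret of episode $s$ to be the sum of the expected gaps of its $M$ arms. This sum equals $M\Delta_s$, where $\Delta_s=f^\delta-\langle f\rangle_{Q_s}$. We bound the total of the positive parts, which can only be larger:
$$R_t^\delta=M\sum_{s=1}^t\max\{0,\Delta_s\}.\tag{6}$$

### 5.1. Regret Analysis of Bandit-BMO-Z

In this subsection we assume
$$B\ge v+4\log\frac{2MT}{\epsilon\eta},\qquad\text{where } v=6+D^2/2.\tag{7}$$
Section 6 shows that (7) can fail only for bounded $T$, and disposes of that case.

**Theorem 2.** *Assume (7). With probability at least $1-2\epsilon$, for all $2\le t\le T$ and all admissible $\delta>|\mathcal Q_t|\eta$,*
$$R_t^\delta\le\frac{37(1+2\alpha)B^2}{\alpha^2\log M}\,|\mathcal Q_t|.\tag{8}$$

Part I describes the tree and the good event, and Part II charges the regret to cubes. Lemmas 1 and 2 are proved in Appendix A.

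**Part I.** The first lemma holds on every run.

**Lemma 1.** *Let $2\le s\le T$.*

*(a) The parent cubes of $\mathcal Q_s$ partition $\Omega$, and there are at most $|\mathcal Q_s|/(M+1)$ of them.*

*(b) If $q$ is a parent cube of $\mathcal Q_s$, no proper sub-cube of $q$ was selected before episode $s$.*

*(c) Over the whole run, a cube of height $k\ge1$ is selected at most $2K/k^2$ times.*

*(d) If $q$ is a parent cube of $\mathcal Q_s$ and $k(q)\ge1$, then $n_s(q)\le4MK$.*

The second lemma says that half of the bonus covers the estimation error.

**Lemma 2.** *Assume (7). With probability at least $1-2\epsilon$, for all $2\le s\le T$ and all parent cubes $q$ of $\mathcal Q_s$,*
$$|m_s(q)-\langle f\rangle_q|\le\tfrac12H_s(q).\tag{9}$$

**Part II.** Work on the event of Lemma 2, and fix $t$ and $\delta$ as in Theorem 2. Call a dyadic cube $q$ *good* if $\mu(q\cap S)>e\eta$. A good cube has measure greater than $\eta$, so $k(q)\ge1$. It also satisfies
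$$f^\delta\le\langle f\rangle_q+J(q).\tag{10}$$
Indeed, otherwise $f-\langle f\rangle_q>J(q)$ on $q\cap S$, and (1) gives $\mu(q\cap S)\le e^{1-J(q)}\mu(q)=e\eta$.

Let $2\le s\le t$. By (2), $\mu(S)>|\mathcal Q_s|\eta$. Since $M+1>e$, Lemma 1(a) shows that some parent cube $q$ of $\mathcal Q_s$ is good. By (9), (10) and the selection rule,
$$f^\delta+\tfrac12H_s(q)\le U_s(q)\le U_s(Q_s)\le\langle f\rangle_{Q_s}+\tfrac32H_s(Q_s)+J(Q_s).$$
In other words,
$$\Delta_s\le J(Q_s)+\tfrac32H_s(Q_s)-\tfrac12H_s(q).\tag{11}$$

Now fix a cube $Q$ of height $k\ge0$, and consider the episodes $s\le t$ in which it is selected.

*Each gap is at most $(1+2\alpha)(k+1)\ell$.* For $s\ge2$ this follows from (11) and (5). For $s=1$ it follows from (10), because $\mu(S)>|\mathcal Q_t|\eta\ge3\eta$ makes $Q_1=\Omega$ good.

*At most $37K/(k+1)^2$ of the gaps are positive.* For $k\ge1$ this follows from Lemma 1(c), since $2/k^2\le8/(k+1)^2$. Suppose $k=0$ and $\Delta_s>0$. Then $J(Q)=0$, so (11) forces $3H_s(Q)>H_s(q)$. By Lemma 1(d),
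$$n_s(Q)<9\,n_s(q)\le36MK.$$
Each selection of $Q$ adds $M$ to its count, so this happens at most $36K+1\le37K$ times.

Multiplying the two bounds, the contribution of $Q$ to (6) is at most
$$\frac{37(1+2\alpha)MK\ell}{k+1}\le37(1+2\alpha)MK\ell.\tag{12}$$
Every cube selected up to episode $t$ is non-terminal in $\mathcal Q_t$. Each split adds $M$ cubes, so there are $(|\mathcal Q_t|-1)/M$ non-terminal cubes. Since $K\ell=B^2/(\alpha^2\log M)$, this proves Theorem 2. ∎

## 6. Recover the Zooming Bound via Volume

We recall the zooming number of Wang and Rudin. Let $\mathcal X_\delta(r)$ be the union of all cubes $Q$ in the arm space with $f^\delta-\langle f\rangle_Q\le r$. Let $N_\delta(r,\lambda)$ be the least number of cubes of edge length $\lambda$ that cover $\mathcal X_\delta(r)$. Then
$$\widetilde N_{\delta,\eta,\alpha}=\sup_{\eta^{1/d}<\lambda\le1}N_\delta\big((1+2\alpha)\log(M\lambda^d/\eta),\,\lambda\big).$$

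**Lemma 3.** *For every admissible $\delta$, we have $\widetilde N_{\delta,\eta,\alpha}\ge\delta/\eta$.*

*Proof.* By Lebesgue's theorem, almost every point of $S$ lies in a dyadic cube whose average exceeds $f^\delta$. Hence, for each $r\ge0$, the set $\mathcal X_\delta(r)$ contains $S$ up to a null set. By (2), $N_\delta(r,\lambda)\lambda^d\ge\delta$. Let $\lambda\downarrow\eta^{1/d}$. ∎

The hypothesis $\delta>|\mathcal Q_t|\eta$ therefore gives $1\le|\mathcal Q_t|<\widetilde N_{\delta,\eta,\alpha}$. So we may replace $|\mathcal Q_t|$ by $\widetilde N_{\delta,\eta,\alpha}$ in (8).

**Bounded horizons.** It remains to treat the cases where $t=1$ or (7) fails. Since $M\le1/\eta$,
$$\log\frac{2MT}{\epsilon\eta}\le\log2+\log\frac T\epsilon+2\log\frac1\eta\le0.7+1.7\Psi.$$
If $L\ge\max\{32,D^2/8\}$, then $B\ge8\Psi+D^2/2$ and $\Psi\ge L-\log2>31$, so (7) holds. As $T\le e^{L/2}$, both remaining cases have $t\le T_0:=\exp(\max\{16,D^2/16\})$.

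A crude deterministic bound now suffices. If $E$ is a subset of positive measure of a dyadic cube $q$, then (1) gives
$$|\langle f\rangle_E-\langle f\rangle_q|\le\int_0^\infty\min\Big\{1,\ e^{1-\lambda}\frac{\mu(q)}{\mu(E)}\Big\}\,d\lambda=2+\log\frac{\mu(q)}{\mu(E)}.\tag{13}$$
Apply this with $q=\Omega$ to the sets $S$ and $Q_s$, both of measure at least $\eta$. Since $\Psi\ge2$,
$$\Delta_s\le\langle f\rangle_S-\langle f\rangle_{Q_s}\le4+2\log(1/\eta)\le3\Psi.$$
Moreover $\alpha\le B/\log 4\le B$, so $\Psi\le B\le B^2/\alpha$. Hence
$$R_t^\delta\le3T_0M\Psi\le3T_0\,\frac{1+2\alpha}{\alpha^2}\,MB^2\,\widetilde N_{\delta,\eta,\alpha}.$$

In every case $B^2\le4(1+D)^2\Psi^2\log(T/\epsilon)$. We have proved the following.

**Theorem 3.** *Let $I\ge1$ and $\eta=2^{-Id}$, and run Bandit-BMO-Z with any horizon $T$ and any zooming rate $\alpha\in(0,B/\log(M/\eta)]$. With probability at least $1-2\epsilon$, for all $t\le T$ and all admissible $\delta>|\mathcal Q_t|\eta$,*
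$$R_t^\delta\le C\,\frac{1+2\alpha}{\alpha^2}\,M\,\Psi^2\,\widetilde N_{\delta,\eta,\alpha}\,\log\frac T\epsilon,$$
*where $C$ depends only on the noise bound $D$.*

This is Theorem 4 of Wang and Rudin without its factor $\log\log(1/\eta)$. Their statement also absorbs $D$ into the constant. The large number $T_0$ is needed only when (7) fails. When (7) holds and $t\ge2$, the explicit bound (8) removes the factor $M$ as well.

**Remark 1 (Warm-up).** As in the original theorem, (6) counts episodes only. In the setting of Theorem 2, (10) bounds the regret of the warm-up by $n_0I\ell\le K\ell$. This fits within (8), where $|\mathcal Q_t|-1$ was rounded up to $|\mathcal Q_t|$.

**Remark 2 (The refined zooming number).** Wang and Rudin also mention a variant $\widetilde N'$, in which the supremum runs only over edge lengths above the smallest one the algorithm can produce. That version follows from (12). The selected cubes of height $k$ are disjoint and lie in $\mathcal X_\delta((1+2\alpha)(k+1)\ell)$. They have children, so their edge length is in the range of this supremum. By volume, there are at most $\widetilde N'$ of them. In the setting of Theorem 2, summing over $0\le k\le I$ gives
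$$R_t^\delta\le37(1+2\alpha)MK\ell\,\widetilde N'\,\big(1+\log(I+1)\big).$$

**Remark 3 (Truncating arm by arm).** One could take the positive part of each of the $M$ gaps in an episode, which is stricter than the episode regret of Wang and Rudin. Theorem 2 holds for this quantity too if $\delta>e^3|\mathcal Q_t|\eta$. The good cubes can then be chosen with $\mu(q\cap S)>e^3M\eta$. By (1), inequality (10) holds with $f^\delta+2+\ell$ in place of $f^\delta$, and so does the rest of Part II. By (13), the average over a child of $Q_s$ is at least $\langle f\rangle_{Q_s}-2-\ell$, which gives the claim.

## 7. Discussion

### 7.1. Two Points in the Original Argument

The original sum over scales stops at cubes of measure $M\eta$. A cube of measure $\eta$ can also become a parent cube, and it then stays one forever, because its children are never split. The case $k=0$ of Part II accounts for these cubes. It is the only reason for Lemma 1(d) and for the factor $\frac12$ in (9).

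The original concentration estimate is derived for a fixed cube and then applied to cubes chosen from the data. Lemma 2 supplies the uniformity that this step requires.

### 7.2. What the Zooming Number Measures

By Lemma 3, $\widetilde N_{\delta,\eta,\alpha}$ can be poly-logarithmic only if $\delta/\eta$ is. Under the hypothesis of the theorem, the tree must then have poly-logarithmic size. Theorem 2 shows that this alone gives the regret bound.

## 8. Conclusion

The zooming bound for BMO bandits follows from two facts: each cube contributes a limited amount of regret, and there are fewer cubes than the zooming number. This argument needs no covering at each scale and gives a slightly stronger bound.

## Appendix A. Main Proofs

### A.1. Proof of Lemma 1

(a) The terminal cubes cover $\Omega$, and each lies in a parent cube. Distinct parent cubes are disjoint by maximality. Each contributes itself and its $M$ children to $\mathcal Q_s$.

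(b) When a proper sub-cube of $q$ is selected, its maximality means that all children of $q$ are non-terminal. They remain so, and $q$ is never a parent cube afterwards.

(c) Suppose $Q$, of height $k\ge1$, is selected in an episode $r\ge2$. It has a terminal child $c$, and $n_r(c)\le K/k^2$ by (4). Every earlier selection of $Q$ placed an arm in $c$. So $Q$ is selected at most $1+K/k^2\le2K/k^2$ times.

(d) By (b), each arm in $q$ comes from the warm-up or from the selection of a cube containing $q$. These cubes have distinct heights, all at least $1$. By (c),
$$n_s(q)\le\frac K4+M\sum_{k\ge1}\frac{2K}{k^2}\le4MK.\qquad∎$$

### A.2. Proof of Lemma 2

Let $A$ be uniform on a dyadic cube $c$, and put $X=f(A)-\langle f\rangle_c$. Integrating (1) gives $\mathbb E|X|^p\le e\,p!$. Since $\mathbb EX=0$, for $|\theta|\le\frac12$ we get
$$\mathbb Ee^{\theta X}\le1+e\sum_{p\ge2}|\theta|^p\le1+2e\theta^2\le e^{6\theta^2}.$$
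By Hoeffding's lemma, applied conditionally on $A$, the observed reward $Y$ therefore satisfies
$$\mathbb Ee^{\theta(Y-\langle f\rangle_c)}\le e^{v\theta^2}\qquad(|\theta|\le\tfrac12).\tag{14}$$

Number all pulls consecutively, including the warm-up. Pull $j$ draws $A_j$ uniformly from a dyadic cube $C_j$ determined by the past, and returns $Y_j$. Fix a dyadic cube $q$, and define
$$N_j=\#\{i\le j:A_i\in q\},\qquad Z_j=\sum_{i\le j:\ A_i\in q}\big(Y_i-\langle f\rangle_{C_i\cap q}\big).$$
Given the past and the event $A_j\in q$, the arm $A_j$ is uniform on the dyadic cube $C_j\cap q$. By (14), $\exp(\theta Z_j-v\theta^2N_j)$ is a supermartingale starting at $1$ whenever $|\theta|\le\frac12$.

Fix an integer $n\ge1$ and take $\theta=\pm1/(2\sqrt n)$. Ville's inequality and (7) give
$$\mathbb P\Big(\exists j:\ N_j=n,\ |Z_j|>\tfrac12B\sqrt n\Big)\le2e^{-(B-v)/4}\le\frac{\epsilon\eta}{MT}.$$
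There are fewer than $2/\eta$ dyadic cubes of height at least $0$, and there are $MT$ integers in $(n_0,n_0+MT]$. With probability at least $1-2\epsilon$, the displayed event occurs for none of these pairs $(q,n)$. By (5), these pairs include $(q,n_s(q))$ for every parent cube $q$ of $\mathcal Q_s$ with $s\ge2$.

Fix such $q$ and $s$, and let $j$ be the last pull before episode $s$. By Lemma 1(b), the pulls that landed in $q$ are of two kinds.

- A pull from the warm-up, or from the selection of a cube strictly containing $q$, has $C_i\supseteq q$. It is centered at $\langle f\rangle_q$.
- A selection of $q$ itself gives one pull in each child. The $M$ centers add up to $M\langle f\rangle_q$.

Hence $Z_j=n_s(q)\big(m_s(q)-\langle f\rangle_q\big)$. Dividing $|Z_j|\le\frac12B\sqrt{n_s(q)}$ by $n_s(q)$ gives (9). ∎
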